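# Weak linear bilevel programming problems: loss and recovery of exactness in the penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality gap penalty of Aboussoror and Mansouri solves a bounded weak linear bilevel program once its parameter is large enough. We determine how irregularly it can behave before that. Fix the numbers $n\ge1$ and $m\ge2$ of leader and follower variables. With $N$ constraints, the penalized solution changes $\Theta(N^{\lfloor (n+m)/2\rfloor+\lfloor m/2\rfloor})$ times in the worst case. The exact parameters form $\Theta(N^{\lfloor (n+m-1)/2\rfloor+\lfloor m/2\rfloor})$ separate intervals in the worst case, up to an inverse Ackermann factor when $(n,m)=(1,3)$. Deciding whether all parameters beyond a given one are exact is $\Pi_2^p$-complete when the dimensions are part of the input, and coNP-complete when only $m\ge2$ is fixed.

*Keywords:* Bilevel programming; Exact penalty; Parametric linear programming; Computational complexity

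## 1. Introduction

The subject of this paper is the weak, or pessimistic, problem

$$(S):\quad \min_{x\in X^+}\ G(x)=c^Tx+\max_{y\in\mathcal M(x)}d_1^Ty,$$

where $X^+\subset\mathbb R^n_+$, and $\mathcal M(x)$ is the set of minimizers of $d_2^Ty$ over

$$Y(x)=\{y\in\mathbb R^m_+\mid Ax+By\le b\},\qquad b\in\mathbb R^p.$$

Thus the leader judges a decision $x$ by the least favourable optimal reply of the follower.

Aboussoror and Mansouri [1] penalize the follower's duality gap with a parameter $k\ge0$. Their Theorem 3.3 asserts that solutions of the resulting problem $(S_k)$ solve $(S)$ for all $k$ beyond a threshold $k^*$, and their algorithm raises $k$ step by step. The method is modelled on the penalty for the strong (optimistic) problem [2–4], which is very regular. Once its optimal pairs $(x,y)$ solve the strong problem, they do so for all larger $k$. Moreover, each vertex of the joint constraint polytope is optimal on at most one interval of parameters.

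We ask how much of this regularity can be added to the theorem of [1]. With one follower variable, exactness persists once it is reached. With two or more it need not. For fixed dimensions, Theorem 3.1 gives the worst-case order of the number of changes of the penalized solution. This exceeds the largest possible number of vertices by a factor of order $N^{\lfloor m/2\rfloor}$. The theorem also gives the order of the number of losses of exactness, with an inverse Ackermann gap for one pair of dimensions. Theorem 4.1 shows that recognizing a valid $k^*$ is $\Pi_2^p$-complete, whereas the decision version of $(S)$ is in NP [5].

The closest earlier results concern big-$M$ constants in the strong problem. Validating them is hard at the first level of the polynomial hierarchy [6,7], although valid constants of polynomial encoding size can be computed [5]. Recent counterexamples for bilevel penalties [8,9] concern local minimizers and stationary points of nonlinear problems, while our penalized problems are solved globally. Long parametric paths are known in other settings [10,11]. One of our tools, Lemma 3.4, is an explicit version of the deformed products of Amenta and Ziegler [12], and related folding constructions appear in [13,14]. One such polytope gives a path no longer than its list of vertices. We place two of them in the same variables, so that their path lengths multiply.

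Section 2 defines the quantities to be estimated. Section 3 proves the bounds, and Section 4 deals with the algorithm and the threshold.

## 2. The penalty method and its exact parameters

All problems below satisfy the assumptions of [1]:

(H₁) The sets $Y(x)$, $x\in X^+$, are nonempty and lie in a common compact set.

(H₂) $X^+$ is a nonempty polytope.

Let $N$ be the number of inequalities, including sign constraints, that describe the polytope

$$X^*=\{(x,y)\mid x\in X^+,\ y\in Y(x)\}.$$

Put $\varphi(x)=\min_{y\in Y(x)}d_2^Ty$. After maximizing over the follower's dual variables, the penalized problem of [1] becomes

$$(S_k):\quad\min_{x\in X^+}\ G_k(x)=c^Tx+\max_{y\in Y(x)}\big\{d_1^Ty-k\,[d_2^Ty-\varphi(x)]\big\}.\tag{2.1}$$

We call the expression in square brackets the *gap* of $y$. Clearly $G_k\ge G$, and $G_k$ is nonincreasing in $k$. Write $\mathcal S$ and $\mathcal S_k$ for the solution sets of $(S)$ and $(S_k)$.

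**Definition 2.1.** A parameter $k\ge0$ is *exact* if $\mathcal S_k\subset\mathcal S$. A *window* is a connected component of the set of exact parameters. The *path length* is the least number of intervals in a partition of $\mathbb R_+$ such that, on each interval, the problems $(S_k)$ have a common solution.

Let $W_{n,m}(N)$ and $L_{n,m}(N)$ be the largest number of windows and the largest path length among problems with at most $N$ inequalities.

**Remark 2.1.** In [1], solutions of $(S_k)$ are taken at vertices of $X^+$. Such solutions need not exist. For $X^+=[0,2]$, $Y(x)=[\,|x-1|,1]$, $c=0$ and $d_1=d_2=1$, we have $G_k(x)=|x-1|$ whenever $k\ge1$. We therefore allow all solutions. Lemma 3.1 proves eventual exactness in this form.

**Remark 2.2.** Suppose that $k$ is exact and $G_{k'}=\lambda G_k+(1-\lambda)G$ with $0\le\lambda<1$. Then $k'$ is exact, because $G_k$ and $G$ have a common minimizer. If $m=1$, such a relation holds for all $k'>k$. Indeed, $G_k=G$ if $d_2=0$, and otherwise

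$$G_k(x)=G(x)+(d_1/d_2-k)_+\max_{y\in Y(x)}[d_2y-\varphi(x)].$$

So there is only one window when $m=1$.

**Remark 2.3.** Translating the variables changes $G$ and all $G_k$ only by a common constant. In examples we may therefore use arbitrary lower bounds in place of $x\ge0$ and $y\ge0$.

## 3. Preliminaries and main results

In this section, implied constants depend on $n$ and $m$ only. Set

$$e_1=\lfloor (n+m)/2\rfloor,\qquad e_2=\lfloor (n+m-1)/2\rfloor,\qquad \mu=\lfloor m/2\rfloor .$$

We use two published facts:

- For fixed $d$, a polytope in $\mathbb R^d$ given by $N$ inequalities has $O(N^{\lfloor d/2\rfloor})$ faces [15].
- The lower envelope of $\nu$ segments in the plane has $O(\nu\alpha(\nu))$ pieces, where $\alpha$ is the inverse Ackermann function [16].

Let $K$ be the set of positive ratios $d_1^T\delta/d_2^T\delta$, where $\delta$ is the direction of an edge of some $Y(x)$ and $d_2^T\delta\ne0$.

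**Lemma 3.1.**

1. *$|K|=O(N^{\min\{m-1,e_1\}})$.*
2. *For each $x\in X^+$, the function $k\mapsto G_k(x)$ has $O(N^\mu)$ affine pieces, and its breakpoints belong to $K$.*
3. *$G_k=G$ for all $k\ge\max(K\cup\{0\})$.*

**Proof.** (1) Let $y$ be the midpoint of an edge of $Y(x)$. The direction of the edge spans the kernel of the follower's constraint rows active at $(x,y)$. It is therefore determined by $m-1$ of these rows. It is also determined by the smallest face of $X^*$ containing $(x,y)$. This gives both estimates.

(2) The function is a maximum of affine functions indexed by the vertices of $Y(x)$. At a breakpoint $k$, the form $d_2^Ty$ is not constant on the face that maximizes $(d_1-kd_2)^Ty$. Some edge of this face has $d_2^T\delta\neq0$, so $k\in K$.

(3) On the last piece, the function is affine, nonincreasing and bounded below, hence constant. In the interior of this piece every maximizer in (2.1) thus has zero gap. So the constant is $G(x)$. □

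The function $\varphi$ is convex and polyhedral. The projections of the bounded faces of its epigraph form a polyhedral subdivision of $X^+$. We call them *cells*, and we call the zero-dimensional cells *nodes*. Let $\mathcal R$ consist of one relative interior point of each cell.

**Lemma 3.2.**

1. *Each $\mathcal S_k$ contains a node, and $k$ is exact if and only if $\mathcal S_k\cap\mathcal R\subset\mathcal S$.*
2. *Every node is the projection of a vertex of $X^*$. There are $O(N^{e_1})$ nodes. If $d_1\ne0$, then $O(N^{e_2})$ of them lie in $\mathcal S$.*

**Proof.** (1) The function $x\mapsto\max_{Y(x)}(d_1-kd_2)^Ty$ is concave and polyhedral, and $\varphi$ is affine on each cell. So $G_k$ is continuous, and concave on each cell. If a relative interior point of a cell lies in $\mathcal S_k$, the whole cell therefore does. Thus $\mathcal S_k$ is a nonempty union of cells. The same holds for $\mathcal S$ by Lemma 3.1(3), and both claims follow.

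(2) A node $x$ is the unique minimizer of $\varphi$ plus some linear function. Hence $\{x\}\times\mathcal M(x)$ is a face of $X^*$. Choose a vertex $(x,y)$ of this face that maximizes $d_1^Ty$. This proves the first two claims. If $x\in\mathcal S$, the chosen point is also a vertex of the section of $X^*$ by the hyperplane $c^Tx+d_1^Ty=\min G$. This section has dimension at most $n+m-1$. □

The set $K$ divides $\mathbb R_+$ into $D=|K|+1$ closed intervals, which we call *slabs*. The next lemma is a standard Davenport–Schinzel argument (see [17]).

**Lemma 3.3.** *Let $\mathcal N\subset X^+$ be finite and nonempty, and let the functions $k\mapsto G_k(x)$, $x\in\mathcal N$, have $\nu$ pieces in total. Then $\mathbb R_+$ can be covered by*

$$O\big(\min\{\nu+D\log D,\ \nu\alpha(\nu)+D\}\big)$$

*intervals, each contained in a slab, on each of which one point of $\mathcal N$ minimizes $G_k$ over $\mathcal N$.*

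**Proof.** The second estimate follows from [16]. For the first, regard each piece as a segment defined on a union of consecutive slabs, and break ties by a fixed order. Call a pair (segment, slab) *visible* if the segment is lowest on an open subinterval of the slab. Within a slab, a segment attains the minimum on a closed interval. So it suffices to show that $\nu$ segments over $D$ slabs have at most $4\nu+D\lceil\log_2D\rceil$ visible pairs.

This is clear for $D=1$. Otherwise split the slabs into two consecutive groups of sizes $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$. A visible pair stays visible when other segments are deleted, so we may count subfamilies separately.

Consider the $\nu_0$ segments that extend into both groups. Within either group their domains have a common endpoint. The sequence of lowest segments there contains no alternation $i\dots j\dots i\dots j$, so its length is at most $2\nu_0$. After cutting at slab boundaries, these segments give at most $4\nu_0+D$ visible pairs. By induction, the other segments give at most $4(\nu-\nu_0)+D(\lceil\log_2D\rceil-1)$. □

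**Proposition 3.1.** *Let $n\ge1$ and $m\ge2$. Then $L_{n,m}(N)=O(N^{e_1+\mu})$. Moreover, $W_{n,m}(N)=O(N^{e_2+\mu})$ for $(n,m)\ne(1,3)$, and $W_{1,3}(N)=O(N^2\alpha(N))$.*

**Proof.** Apply Lemma 3.3 to the set of all nodes. Here $\nu=O(N^{e_1+\mu})$, $D=O(N^{e_1})$ and $\mu\ge1$. Lemma 3.2(1) then gives the bound on the path length.

If $d_1=0$, every parameter is exact. Otherwise apply Lemma 3.3 to the nodes in $\mathcal S$, for which $\nu=O(N^{e_2+\mu})$. Let $J$ be an interval of the cover, with minimizing node $x$. By Lemma 3.2(1), a parameter $k\in J$ is exact if and only if

$$G_k(x)<G_k(x')\quad\text{for all }x'\in\mathcal R\setminus\mathcal S .$$

These inequalities are affine in $k$ on $J$, so $J$ meets at most one window.

It remains to compare exponents. If $m\ge4$, then $e_1<e_2+\mu$. If $m=2$, or if $m=3$ and $n\ge2$, then $m-1<e_2+\mu$. In all these cases $D\log D=O(N^{e_2+\mu})$. For $(n,m)=(1,3)$, both $\nu$ and $D$ are $O(N^2)$, and we use the second estimate of Lemma 3.3. □

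We turn to the lower bounds. Let $\sigma(\theta)=\operatorname{dist}(\theta,2\mathbb Z)$. The next lemma gives a small linear program in which the marginal cost of a variable $s$ changes sign many times.

**Lemma 3.4.** *Let $r\ge2$ and $\ell\ge1$ be integers, and let $R=r^\ell$. There is a function $g=g_{r,\ell}$ on $\mathbb R\times\mathbb R\times\mathbb R^{2\ell-2}$, a maximum of $\ell(r+1)$ affine functions, such that*

$$\min_{t,z}\{g(s,t,z)-2\theta t\}=\sigma(\theta)^2-\theta^2+\big(1-2\sigma(\theta)\big)s\tag{3.1}$$

*for all $s\in[0,1]$ and $\theta\in[0,R]$. The minimum is attained at a point with $0\le t\le R$, $\|z\|_\infty\le\ell R^2$ and $0\le g\le2R^2$. The coefficients of $g$ are integers of absolute value at most $2\ell R^2$.*

**Proof.** For $1\le j\le\ell$, let $\sigma_j(\theta)=\operatorname{dist}(\theta,2r^{j-1}\mathbb Z)$. This map is 1-Lipschitz, takes values in $[0,r^{j-1}]$, and satisfies $\sigma\circ\sigma_j=\sigma$. Put

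$$\begin{aligned}\beta_j(\theta;s,t)&=2\theta t-\theta^2-2\sigma_j(\theta)s+\sigma_j(\theta)^2\\&=t^2-s^2-\big[(t-\theta)^2-(s-\sigma_j(\theta))^2\big].\end{aligned}$$

This expression is affine in $(s,t)$. It is also affine in $\theta$ between consecutive multiples of $r^{j-1}$, since $\sigma_j$ has slope $\pm1$ there. Hence

$$f_j(s,t)=\max_{0\le\theta\le r^j}\beta_j(\theta;s,t)$$

is a maximum of $r+1$ affine functions. If $0\le t\le r^j$ and $s=\sigma_j(t)$, the square bracket is nonnegative and vanishes at $\theta=t$. Therefore

$$f_j(\sigma_j(t),t)=t^2-\sigma_j(t)^2.\tag{3.2}$$

Write $z=(t_1,\dots,t_{\ell-1},u_1,\dots,u_{\ell-1})$, $t_0=s$, $t_\ell=t$ and $u_0=u_\ell=0$. Define

$$g(s,t,z)=s+\max_{1\le j\le\ell}\{\ell f_j(t_{j-1},t_j)+u_{j-1}-u_j\}.$$

Given $\theta$, put $\theta_\ell=\theta$ and $\theta_{j-1}=\sigma_j(\theta_j)$, so that $\theta_0=\sigma(\theta)$. Bounding the maximum below by the average and telescoping, we obtain

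$$g(s,t,z)\ge s+\sum_j\beta_j(\theta_j;t_{j-1},t_j)=s+2\theta t-\theta^2-2\sigma(\theta)s+\sigma(\theta)^2 .$$

This is the inequality $\ge$ in (3.1).

For equality, take an integer $i$ with $\theta\in[i,i+1]\subset[0,R]$, and take $t\in[i,i+1]$ with $\sigma(t)=s$. Put $t_{j-1}=\sigma_j(t_j)$, which is consistent with $t_0=s$, and put

$$u_j=\ell(t_j^2-s^2)-j(t^2-s^2).$$

By (3.2), every term in the maximum defining $g$ equals $t^2-s^2$. So $g=s+t^2-s^2$. Since $|t-\theta|=|s-\sigma(\theta)|$, this gives (3.1). The bounds on the point follow from $0\le s\le t_j\le t\le R$. □

Next we build a follower that makes the penalty sweep a prescribed parametric problem back and forth.

**Lemma 3.5.** *Let $m\ge2$, $r\ge2$ and $R=r^\mu$. Let $P\subset\mathbb R^n$ be a box on which $0\le x_1\le\rho$, where $\rho>0$. Let $h(x,a,z)$, with $(a,z)\in\mathbb R\times\mathbb R^{m-2}$, be a maximum of $q$ affine functions. Assume that the sets $H(x)=\operatorname{argmin}h(x,\cdot,\cdot)$, $x\in P$, are nonempty and uniformly bounded, and let $\hat h(x)$ be the minimum value.*

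*Then there is a problem $(S)$ with leader set $P$, with $m$ follower variables and with $2n+2m+q+\mu(r+1)$ inequalities, such that:*

1. *$\mathcal M(x)$ is in bijection with $H(x)$, and $G(x)=\max\{a\mid(a,z)\in H(x)\}$;*
2. *for $1\le k\le R+1$,*
$$\mathcal S_k=\operatorname*{argmin}_{x\in P}\{\hat h(x)-2\tau(k)x_1\},$$
*where $\tau$ is continuous, and $\tau(1),\dots,\tau(R+1)$ alternate in sign and exceed $\rho$ in absolute value.*

**Proof.** Let $g=g_{r,\mu}$. If $m$ is odd, $g$ ignores the last coordinate of $z$. Take $y=(a,z,t)$, $c=0$, $d_1^Ty=a$ and $d_2^Ty=2t$. The follower's constraints are

$$a\le\Lambda+2(R+1)t-g(x_1/\rho,t,z),\tag{3.3}$$

$$t\ge-1+\varepsilon h(x,a,z),\tag{3.4}$$

and $\|y\|_\infty\le\Gamma$. We choose the three constants in turn.

Let $\Omega_0$ be the bounded set of points $(x,y)$ with $x\in P$, $(a,z)\in H(x)$ and $-2\le t\le0$. Choose $\Lambda$ so that (3.3) holds on $\Omega_0$.

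Let $\Omega_1$ be the bounded set of points with $x\in P$, $0\le t\le R$, $\|z\|_\infty\le\mu R^2$ and equality in (3.3). Choose $\varepsilon>0$ so that $\varepsilon|h|\le1$ on $\Omega_0\cup\Omega_1$ and $4(R+1)\varepsilon\rho^2<1$. Finally, choose $\Gamma$ so that $\|y\|_\infty\le\Gamma$ on both sets. All points of $\Omega_1$ are then feasible.

By (3.4), every feasible point has $t\ge-1+\varepsilon\hat h(x)$, and equality forces $(a,z)\in H(x)$. Conversely, the points with $(a,z)\in H(x)$ and this value of $t$ lie in $\Omega_0$ and satisfy (3.4), so they are feasible. This proves (H₁) and (1), and gives $\varphi(x)=-2+2\varepsilon\hat h(x)$.

Now let $1\le k\le R+1$ and $\theta=R+1-k$. By (3.3) and (3.1),

$$a-2kt\le\Lambda+\theta^2-\sigma(\theta)^2-\big(1-2\sigma(\theta)\big)x_1/\rho ,$$

and for each $x$ equality holds at a point of $\Omega_1$. Up to a term independent of $x$, it follows that

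$$G_k(x)=2k\varepsilon\,[\hat h(x)-2\tau(k)x_1],\qquad \tau(k)=\frac{1-2\sigma(R+1-k)}{4k\varepsilon\rho}.$$

At consecutive integers the numerator alternates between $1$ and $-1$. The choice of $\varepsilon$ gives (2). □

We can now prove the main result.

**Theorem 3.1.** *Fix $n\ge1$ and $m\ge2$. For problems satisfying* (H₁) *and* (H₂), *as $N\to\infty$,*

1. $L_{n,m}(N)=\Theta\big(N^{\lfloor (n+m)/2\rfloor+\lfloor m/2\rfloor}\big)$;
2. $W_{n,m}(N)=\Theta\big(N^{\lfloor (n+m-1)/2\rfloor+\lfloor m/2\rfloor}\big)$ *if $(n,m)\ne(1,3)$, while $W_{1,3}(N)$ is $\Omega(N^2)$ and $O(N^2\alpha(N))$.*

**Proof.** The upper bounds are Proposition 3.1. Both lower bounds use the same scheme.

We shall specify an integer $\ell$, a box $P\times P'\subset\mathbb R^n\times\mathbb R^{m-1}$, and a maximum $h_0(x,a,z)$ of $\ell(r+1)$ affine functions. Put $\rho=r^\ell$. The coordinate $x_1$ ranges over $[0,\rho]$. Unless stated otherwise, the other coordinates range over $[-\ell\rho^2,\ell\rho^2]$. Set

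$$h=h_0+C\operatorname{dist}_\infty\big((a,z),P'\big),$$

where $C$ exceeds the Lipschitz constant of $h_0$ for the maximum norm. Then $h$ is a maximum of $(2m-1)\ell(r+1)$ affine functions, and $H(x)$ is the set of minimizers of $h_0(x,\cdot,\cdot)$ over $P'$.

Lemma 3.5 yields a problem with $O(r)$ inequalities, so we may take $r=\Theta(N)$. For $1\le k\le R+1$, the minimizers of

$$h_0(x,a,z)-2\tau(k)x_1\quad\text{over }P\times P'\tag{3.5}$$

are exactly the points with $x\in\mathcal S_k$ and $(a,z)\in H(x)$. On each of the $R=r^\mu$ intervals $(j,j+1)$, $1\le j\le R$, the function $\tau$ crosses the whole of $[0,\rho]$.

(1) Take $\ell=e_1$ and $h_0=g_{r,\ell}(\tfrac12,x_1,\zeta)$. Here $\zeta$ consists of $2\ell-2$ of the $n+m-2$ coordinates other than $x_1$. By (3.1), for $\tau\in[0,\rho]$ the optimal value of (3.5) is

$$\big(\sigma(\tau)-\tfrac12\big)^2+\tfrac14-\tau^2.$$

For an integer $0\le i<\rho$, this is affine on $(i,i+1)$ with slope $-(2i+1)$. A minimizer of (3.5) defines an affine function of $\tau$, of slope $-2x_1$, that touches the optimal value from above. So every $x\in\mathcal S_k$ has $x_1=i+\frac12$ when $\tau(k)\in(i,i+1)$. Each crossing therefore forces at least $\rho-1$ changes of solution. The path length is at least $R(\rho-1)=\Omega(N^{e_1+\mu})$.

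(2) Take $\ell=e_2$, let $a$ range over $[0,1]$, and put $h_0=g_{r,\ell}(a,x_1,\zeta)$. Now $\zeta$ consists of $2\ell-2$ of the $n+m-3$ coordinates other than $a$ and $x_1$. By Lemma 3.5(1), $0\le G\le1$ on $P$.

Suppose that $\tau(k)=i\in\{0,\dots,\rho\}$. By (3.1), minimizing (3.5) with $a$ fixed leaves a constant plus $(-1)^ia$. Every minimizer thus has $a=0$ if $i$ is even, and $a=1$ if $i$ is odd. By Lemma 3.5(1), $G=0$ on $\mathcal S_k$ in the first case, and $G=1$ on $\mathcal S_k$ in the second.

In each crossing we can choose parameters at which $\tau$ takes the values $0,\dots,\rho$ in increasing or decreasing order. Every even $i$ with $0<i<\rho$ then gives an exact parameter between two inexact ones. There are thus at least $R\lfloor(\rho-1)/2\rfloor=\Omega(N^{e_2+\mu})$ windows. □

In part (2), the penalized solutions alternate between global minimizers and global *maximizers* of the leader's true objective. Those problems have many optimal solutions. Exponentially many alternations are also possible when both levels have unique solutions.

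**Corollary 3.1.** *For every $m\ge2$, there is a problem with $X^+=[0,1]$, at most $6m$ inequalities and rational data of size polynomial in $m$, with the following properties. The follower's reply is always unique, and $G(x)=x$ up to a constant. For the integers $1\le k\le2^{\lfloor m/2\rfloor}+1$,*

$$\mathcal S_k=\{1\}\ \text{ if $k$ is odd},\qquad \mathcal S_k=\{0\}\ \text{ if $k$ is even}.$$

**Proof.** Apply Lemma 3.5 with $r=2$, $\rho=1$ and $h=\max\{|a-x|,\|z\|_\infty\}$. Then $q=2m-2$, $H(x)=\{(x,0)\}$ and $\hat h=0$. Since $R$ is even, $\tau(k)>0$ for odd $k$ and $\tau(k)<0$ for even $k$. The numbers $\Lambda$, $1/\varepsilon$ and $\Gamma$ can be taken to be integers bounded by a polynomial in $\mu$ and $R$. □

## 4. The algorithm

The algorithm of [1, Section 4] increases $k$ by a fixed step until the gap at the current solution vanishes. Suppose that it solves each $(S_k)$ globally.

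On the problem of Corollary 3.1, starting from $k=1$ with step $1$, it alternates between the worst and the best decision for $R=2^{\lfloor m/2\rfloor}$ rounds without stopping. Indeed, at $k=R+1$ the maximum in (2.1) is attained in $\Omega_1$, where the gap is at least $2$. Hence $G_k>G_{R+1}\ge G$ for $k\le R$, and no maximizer has zero gap.

Nor does a zero gap certify optimality. Take $X^+=[0,1]$, $Y(x)=[0,x]$, $c=-1$, $d_1=T>1$ and $d_2=1$. For $k<T-1$ we have $\mathcal S_k=\{0\}$, with zero gap, although $\mathcal S=\{1\}$.

One would therefore like to recognize when the threshold of [1, Theorem 3.3] has been passed.

**THRESHOLD.** Given a rational problem $(S)$ satisfying (H₁) and (H₂), and a rational $k_0\ge0$, is every $k\ge k_0$ exact?

We use the following result of Eggermont and Woeginger [18], whose derivation is written out in [19, Appendix D]. Given positive integers $q_1,\dots,q_\nu$ and $U_1\le U_2$ in binary, it is $\Pi_2^p$-complete to decide whether every integer in $[U_1,U_2]$ is a subset sum of the $q_i$. Our second reduction hides a search on a long parametric path, an idea used for the simplex method in [20,21].

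**Theorem 4.1.**

1. THRESHOLD *is $\Pi_2^p$-complete.*
2. *For each fixed $m\ge2$, with $n$ part of the input, it is coNP-complete, although $(S)$ and each $(S_k)$ with rational $k$ can then be solved in polynomial time.*

*Both hardness statements hold with $k_0=0$ and $\mathcal M(x)=\{0\}$ for all $x$, in which case $(S)$ is a linear program.*

**Proof.** *Membership.* The values $G(x)$ and $G_k(x)$ are computable by linear programming. Nodes have polynomial encoding size by Lemma 3.2(2). So do the points of $\mathcal R$, if we choose the barycentre of a maximal affinely independent set of vertices in each cell. By Cramer's rule, the elements of $K$ have polynomial size, and an upper bound for $K$ is computable in polynomial time.

If the answer is negative, some $x\in\mathcal R\setminus\mathcal S$ belongs to $\mathcal S_k$ for some $k\ge k_0$. Take the least such $k$ for this $x$. It equals $k_0$, or lies in $K$, or is the root of a nonzero affine function $G_k(x)-G_k(x')$ on a slab, where $x'$ is a node. In each case it has polynomial size.

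So the answer is negative if and only if there exist $k\ge k_0$ and $x,\bar x\in X^+$, all of polynomial size, such that

$$G(\bar x)<G(x)\quad\text{and}\quad G_k(x)=\min G_k .$$

The last condition is in coNP, since a violation is witnessed by a node. Thus THRESHOLD is in $\Pi_2^p$.

As in [1], linear programming duality gives

$$\min G_k=\min_{u}\ \min_{(x,y)\in X^*}\{c^Tx+kd_2^Ty+(b-Ax)^Tu\},$$

where $u$ ranges over the vertices of $\{u\ge0\mid B^Tu\ge d_1-kd_2\}$. There are at most $\binom{p+m}{m}$ of them. For fixed $m$, this solves $(S_k)$ in polynomial time, and also $(S)$ by Lemma 3.1(3). THRESHOLD is then in coNP.

*Hardness in (1).* Let $T=\sum q_i$, and let $\Sigma$ be the set of subset sums. We may assume $U_2\le T$. The leader chooses $x=(x_0,\dots,x_\nu)\ge0$ with $x_0+x_i\le1$ for $1\le i\le\nu$. This set is a pyramid with apex $\hat x=(1,0,\dots,0)$, whose base is the unit cube in $\{x_0=0\}$. Put $Q(x)=\sum_{i\ge1}q_ix_i$.

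The follower has nonnegative variables $y_0,\dots,y_\nu,\eta_1,\dots,\eta_4$, subject to

$$y_0\le1,\qquad y_i\le y_0,\quad y_i\le x_i\quad(1\le i\le\nu),$$

$$\eta_1\le Q(x)+Tx_0,\qquad\eta_2\le T-Q(x)-Tx_0,\qquad\eta_3\le x_0,\qquad\eta_4\le x_0.$$

The objectives are given by $c^Tx=(1+T-U_2)x_0$ and

$$d_1^Ty=2\sum_{i\ge1}q_iy_i+T\eta_1+(T+1)\eta_2+U_1\eta_3+U_2\eta_4,\qquad d_2^Ty=2y_0+\sum_{j=1}^4\eta_j .$$

The zero vector is the follower's only optimal reply, so $\mathcal S$ is the base of the pyramid. Since $\varphi=0$, each $G_k$ is concave. Hence $k$ is exact if and only if $G_k(x)<G_k(\hat x)$ for some vertex $x$ of the base.

At such a vertex, writing $Q=Q(x)$, we have

$$G_k(x)=2(Q-k)_++Q(T-k)_++(T-Q)(T+1-k)_+,$$

while

$$G_k(\hat x)=1+T-U_2+T(T-k)_++(U_1-k)_++(U_2-k)_+ .$$

The vertex with $Q=T$ shows that every $k\ge T$ is exact. For $k\le T$, the formulas simplify to

$$G_k(x)=(T+1)(T-k)+|Q-k|,$$

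$$G_k(\hat x)=(T+1)(T-k)+1+\operatorname{dist}(k,[U_1,U_2]).$$

Thus $k\le T$ is exact if and only if

$$\operatorname{dist}(k,\Sigma)<1+\operatorname{dist}(k,[U_1,U_2]).$$

If $\Sigma$ contains all integers of $[U_1,U_2]$, this holds for every $k$. Otherwise it fails at a missing integer.

*Hardness in (2).* It suffices to treat $m=2$, since further variables can be fixed at zero. Take a CNF formula with $\nu$ variables and $M$ nonempty clauses. We may assume that it has a falsifying assignment. Let $R=2^\nu$, $g=g_{2,\nu}$ and $\varepsilon=2^{-\nu}/(M+1)$.

For $1\le i\le\nu$, the leader has a block of variables $(s_i,t_i,z_i,w_i)$ with

$$0\le s_i\le1,\qquad w_i\ge g(s_i,t_i,z_i),\qquad\|(t_i,z_i,w_i)\|_\infty\le2\nu R^2 .$$

For each clause $j$, there is a variable $v_j\le1$ that is bounded below by each literal of the clause, read as $s_i$ or $1-s_i$. A last variable $\xi\in[0,1]$ satisfies $\xi\ge\sum_jv_j-M+1$.

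Let $\xi(s)$ be the least feasible value of $\xi$ for given $s$. This function is convex and $M$-Lipschitz for the $\ell_1$ norm. At binary points it equals the truth value of the formula.

Take $c^Tx=\xi$, $d_1=(R,R+1)$, $d_2=(1,1)$ and $Y(x)=[0,b_1(x)]\times[0,b_2(x)]$, where

$$b_2(x)=\Lambda_2+\sum_iw_i+(\varepsilon-1)\xi,\qquad b_1(x)=\Lambda_1-\sum_i2^{1-i}t_i-b_2(x).$$

Choose $\Lambda_2$ and then $\Lambda_1$, of polynomial size, so that both functions are nonnegative on the leader's set. Then $\mathcal M(x)=\{0\}$, $\mathcal S=\{\xi=0\}$, and

$$G_k=\xi+(R-k)_+b_1+(R+1-k)_+b_2 .$$

Let $k=R-\theta$ with $0\le\theta\le R$. Up to a constant,

$$G_k=\sum_i\big(w_i-2^{1-i}\theta t_i\big)+\varepsilon\xi .$$

Every minimizer has $\xi=\xi(s)$. By (3.1), its component $s$ minimizes

$$\sum_i\gamma_i(\theta)s_i+\varepsilon\xi(s)\quad\text{over }[0,1]^\nu,\qquad\gamma_i(\theta)=1-2\sigma(2^{-i}\theta).\tag{4.1}$$

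Suppose that the formula is unsatisfiable. Then $\xi(s)=0$ on the whole cube, by convexity. So every $k\le R$ is exact. For $k>R$, we have $G_k=\lambda G_R+(1-\lambda)G$ with $\lambda=(R+1-k)_+<1$, and Remark 2.2 applies.

Suppose now that the formula has a satisfying assignment $\bar s$. The sign of $\gamma_i$ changes exactly at the odd multiples of $2^{i-1}$. This is the switching rule of the reflected Gray code. Hence all $2^\nu$ sign patterns occur as $\theta$ runs through $\frac12,\frac32,\dots,R-\frac12$. At these points $|\gamma_i|\ge2^{-\nu}>\varepsilon M$. Choose one of them at which $\gamma_i<0$ exactly when $\bar s_i=1$. Then $\bar s$ is the unique minimizer in (4.1). So $\xi=1$ on $\mathcal S_k$, and $k$ is not exact.

Thus all parameters are exact if and only if the formula is unsatisfiable. □

**Remark 4.1.** In both reductions, the infimum of the valid thresholds $k^*$ is either $0$ or at least $\frac12$. Unless the polynomial hierarchy collapses, no polynomial-time algorithm approximates this infimum within any factor, even with an NP oracle.

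**Remark 4.2.** We have not decided whether the factor $\alpha(N)$ is needed for $(n,m)=(1,3)$. Nor have we determined, for general $n$ and $m$, the worst-case number of windows when $(S)$ has a unique solution.
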